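# A Short Proof of the Weighted Multidimensional Search Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the weighted multidimensional search theorem of Agarwala and Fernández-Baca, using no outside result except linear-time weighted median finding. Given $n$ weighted affine functions on $\mathbf R^d$, for fixed $d$, and an oracle for signs at an unknown point, we find the signs of three quarters of the functions, by weight, with at most $10^d$ oracle calls and $O(n)$ deterministic work. If the point is replaced by a convex set, the same holds provided the search may stop on finding a hyperplane that meets the set. We show that this proviso is necessary for $d\ge2$.

# 1 Introduction

Multidimensional search locates an unknown point with respect to a constant fraction of a given set of hyperplanes, using a constant number of oracle calls. It was introduced by Megiddo [Meg84] and made more efficient by Dyer [Dyer86] and Clarkson [Cla86]. Agarwala and Fernández-Baca [AgFe93, Theorem 2] proved a weighted version and applied it to convex optimization; they later treated the plane separately [AgFe94]. Section 2 of this paper gives a simpler proof of their theorem. Section 3 explains why the statement needs a proviso when the unknown point is replaced by a convex set.

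The proof in [AgFe93] matches hyperplanes with groups of hyperplanes of comparable total weight. It needs two matching procedures, an exceptional element, and a further argument to obtain singly exponential efficiency. The shortest alternative we know replaces each hyperplane by a number of copies roughly proportional to its weight, a standard device in the theory of cuttings (see [Mat91]). That reduction is brief, but it leaves all of the geometry to the unweighted theorem or to a construction of cuttings.

Our proof is a single induction that includes the unweighted theorem. We lay the functions along an interval, with lengths equal to their weights, and pair each position in the left half with the corresponding position in the right half. A function may have several partners and may be paired with itself. Nothing is rounded, nothing is left unpaired for lack of a partner, and hyperplanes of median slope need no separate treatment. One pair of identities replaces the case analysis in the plane. The two resulting subproblems are independent, and their weights add up to the original weight, so the analysis is one subtraction.

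Several ingredients come from earlier work. Pairing across a median and deriving two auxiliary hyperplanes from each pair is Megiddo's idea. Repeating the search to keep the resolved fraction constant is due to Dyer and Clarkson. Our way of splitting weights is the northwest-corner rule for transportation problems, which Kweon and Zhu [KwZh23, Lemma 3.3] used in a planar search among groups of parallel lines. The contribution here is an arrangement of these ideas that works in every dimension with almost no case analysis.

# 2 Weighted Multidimensional Search

Let $\Lambda\subseteq\mathbf R^d$ be an unknown nonempty convex set. For an affine function $h$, let $\operatorname{sign}_\Lambda(h)$ be $0$ if $h$ vanishes somewhere on $\Lambda$, and otherwise the common sign of its values on $\Lambda$. To *resolve* $h$ is to determine this number. As in the algorithms cited above, an oracle will resolve any affine function we submit, whether or not it belongs to the input.

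The input is a list $\mathcal H$ of $n$ affine functions with positive weights $w(h)$. Repetitions and the zero function are allowed, and $w(L)$ denotes the total weight of a list $L$. Arithmetic operations and comparisons on reals have unit cost. Constants in $O(\cdot)$ may depend on $d$.

**Theorem 1** *For each fixed $d\ge0$ there is a deterministic algorithm that makes at most $10^d$ oracle calls, does $O(n)$ additional work, and has the following properties.*

*(a) If $\Lambda$ is a point, it resolves a sublist of $\mathcal H$ of weight at least $\frac34w(\mathcal H)$.*

*(b) For any nonempty convex $\Lambda$, it either resolves such a sublist or returns a hyperplane that meets $\Lambda$.*

Theorem 2 of [AgFe93] is printed without the second alternative in (b), but that alternative is added when the theorem is applied [AgFe93, Section 3.2]. Without it the statement is false for $d\ge2$, as Section 3 shows.

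## 2.1 Preliminaries

A *weighted median* of a list of positively weighted reals is a number $\mu$ such that the entries below $\mu$ and the entries above $\mu$ each carry at most half of the weight. One can be found deterministically in linear time [BFPRT73; CLR90, Problem 10-2]. We use it in the following procedure.

**Algorithm** FOLD

**Input:** A list of $m\ge1$ items $h$, with real keys $y(h)$ and positive weights $w(h)$ of total $2M$.

**Output:** A number $\mu$ and pairs of items $(a_j,b_j)$ with weights $u_j>0$.

**Step 1.** Find a weighted median $\mu$ of the keys. Put the items with key below $\mu$ first, those with key $\mu$ next, and the rest last.

**Step 2.** In this order, give the items consecutive half-open subintervals of $[0,2M)$, with lengths equal to their weights. Let $h_t$ be the item whose interval contains $t$.

**Step 3.** Cut $[0,M)$ at each $t$ such that $t$ or $t+M$ is a boundary between two items. The pair $(h_t,h_{t+M})$ is constant on each piece. Output it, with the length of the piece as its weight.

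**Lemma 1** FOLD *takes $O(m)$ time and returns at most $m$ pairs, of total weight $M$. Moreover:*

*(F1) $y(a_j)\le\mu\le y(b_j)$ for every $j$.*

*(F2) The weight of each item is the sum of the $u_j$ over its occurrences in the pairs, where a pair $(h,h)$ counts twice.*

**Proof:** Each of the $m-1$ boundaries causes at most one cut, and the cuts are found by merging two sorted lists. The items with key above $\mu$ occupy a final segment of length at most $M$, so they avoid $[0,M)$. Likewise, those with key below $\mu$ avoid $[M,2M)$. This gives (F1). The pieces and their translates by $M$ partition $[0,2M)$, which gives (F2). □

The next lemma contains all the geometry we need.

**Lemma 2** *Let $a,b$ be reals, let $\theta\in[0,1]$ be known, and put $g=b-a$ and $c=(1-\theta)a+\theta b$. From the signs of $g$ and $c$ one can determine the sign of at least one of $a$ and $b$.*

**Proof:** We have
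$$a=c-\theta g,\qquad b=c+(1-\theta)g .$$
The signs of all terms on the right are known. In at least one of the two sums the terms do not have strictly opposite signs: the first if $cg\le0$, and the second otherwise. The sign of that sum is determined. □

## 2.2 The Search Algorithm

We argue by induction on the dimension of a vector space containing the functions.

**Lemma 3** *Suppose $\Lambda=\{\lambda^*\}$. Let $e_1,\dots,e_k$ be linearly independent affine functions, $1\le k\le d+1$, and let $\mathcal H$ be a weighted list of $n$ functions in their span, given by coordinates. At least three quarters of the weight of $\mathcal H$ can be resolved with $O(n)$ work and at most $10^{k-1}$ oracle calls, all on nonzero functions.*

**Proof:** If $k=1$, the sign of $e_1$ resolves every entry. For $k\ge2$, let $x(h)$ and $y(h)$ be the first two coordinates of $h$, and consider the following procedure.

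**Algorithm** ROUND

**Step 1.** Let $Z$ be the list of entries with $x(h)=0$. Divide every other entry by $x(h)$, keeping its weight. Resolving the rescaled function resolves the original.

**Step 2.** Apply FOLD to the rescaled entries, with key $y$. (If there are none, there are no pairs; take $M=\mu=0$.) For each pair, form
$$g_j=b_j-a_j,\qquad c_j=(1-\theta_j)a_j+\theta_jb_j,$$
where $\theta_j\in[0,1]$ is chosen so that $y(c_j)=\mu$. This is possible by (F1). Give each of $g_j$ and $c_j$ weight $u_j$.

**Step 3.** Apply the induction hypothesis to two lists:

- $L_1$, consisting of $Z$ and the $g_j$. These have $x=0$, so they lie in the span of $e_2,\dots,e_k$.
- $L_2$, consisting of the $c_j$. These have $x=1$ and $y=\mu$, so they lie in the span of $e_1+\mu e_2,e_3,\dots,e_k$.

**Step 4.** Whenever $g_j$ and $c_j$ have both been resolved, resolve $a_j$ or $b_j$ by applying Lemma 2 to the values at $\lambda^*$.

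We claim that ROUND resolves at least a quarter of $W=w(\mathcal H)$. Since
$$w(L_1)+w(L_2)=(w(Z)+M)+M=W,$$
Step 3 leaves entries of total weight at most $W/4$ unresolved. Call a member of $Z$ *good* if it was resolved, and a pair *good* if both its $g_j$ and its $c_j$ were resolved. Each member of $Z$ or pair that is not good accounts for its own unresolved entry of the same weight. Hence the good ones have total weight at least
$$w(Z)+M-W/4\;\ge\;W/4 .$$
Charge the weight of each good pair to a member of that pair resolved in Step 4. By (F2), no function is charged more than its own weight. This proves the claim.

Now run ROUND five times, each time on the entries of $\mathcal H$ that remain unresolved. The weight left over is at most $(3/4)^5W<W/4$. There are at most ten recursive calls, so at most $10\cdot10^{k-2}$ oracle calls. By Lemma 1, each recursive call receives at most $n$ entries, whose coordinates are obtained by deleting one coordinate. The work therefore satisfies $T_k(n)\le10\,T_{k-1}(n)+O(n)$, which is $O(n)$ for fixed $d$. □

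**Proof of Theorem 1:** Part (a) is Lemma 3 for the basis $\lambda_1,\dots,\lambda_d,1$.

For (b), run the same algorithm. If the oracle answers $0$, the queried function is nonzero and vanishes somewhere on $\Lambda$. Its zero set is then a hyperplane meeting $\Lambda$, and we may stop and return it. If the oracle never answers $0$, each of its answers is correct at every $\lambda\in\Lambda$. The run is then also the run for each single point $\{\lambda\}$, so the reported signs hold throughout $\Lambda$. □

## 2.3 The Efficiency of the Search

The analysis in [AgFe93] gives two schemes for $d\ge1$. The more efficient one resolves a fraction $1/12$ of the weight with $2\cdot60^{d-1}$ calls. Theorem 1 has a better ratio of resolved weight to calls for every such $d$.

The other scheme resolves a fraction $12/24^{2^{d-1}}$ with only $2^d-1$ calls. To match it, run ROUND just once at each level, and put into $L_2$ only those $c_j$ whose $g_j$ has been resolved. Suppose each recursive call resolves a fraction $\alpha$, and the first resolves weight $A$ in $Z$ and weight $B$ among the $g_j$. The weight resolved in $\mathcal H$ is then at least
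$$A+\alpha B\ \ge\ \alpha(A+B)\ \ge\ \alpha^2W/2 .$$
Starting from $\alpha=1$ at $k=1$, we obtain the fraction $2^{1-2^d}\ge12/24^{2^{d-1}}$ at $k=d+1$. The constant function $1$ remains last in every basis with $k\ge2$, so at $k=2$ the list $L_1$ needs no oracle call. Thus $2^{d-1}$ calls suffice, with the guarantees of Theorem 1 for this smaller fraction.

# 3 Searching for a Convex Set

The second alternative in Theorem 1(b) is harmless in the applications of [AgFe93]. There $\Lambda$ is the set of maximizers of a concave function, and a hyperplane meeting $\Lambda$ ends the search. We now show that the alternative cannot be removed.

**Theorem 2** *Let $d\ge2$. Suppose a deterministic algorithm resolves at least $\alpha n$ of any $n$ affine functions, for every nonempty convex $\Lambda\subseteq\mathbf R^d$, with at most $\beta$ oracle calls. Then $\beta\ge\alpha n/\log_23$.*

**Proof:** Let $p_j=(j,j^2,0,\dots,0)$ for $0\le j\le n$, and let $h_i(\lambda)=\lambda_2-2i\lambda_1+i^2$ for $1\le i\le n$. Then $h_i(p_j)=(i-j)^2$. For $S\subseteq\{1,\dots,n\}$, let $\Lambda_S$ be the convex hull of $p_0$ and the $p_j$ with $j\in S$. The sign of $h_i$ on $\Lambda_S$ is $0$ if $i\in S$ and $+1$ otherwise.

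The algorithm has at most $3^\beta$ possible runs on this input. Each run decides membership in $S$ for at least $\alpha n$ indices, so it occurs for at most $2^{(1-\alpha)n}$ sets $S$. Hence $2^n\le3^\beta\,2^{(1-\alpha)n}$. □

For $d\le1$ no proviso is needed. Constant functions require no calls, which settles $d=0$. For $d=1$, represent the other functions by their roots. Use weighted selection to find $r_1\le r_2$ such that each of $(-\infty,r_1]$, $[r_1,r_2]$ and $[r_2,\infty)$ carries at least a third of their weight, and query $\lambda-r_1$ and $\lambda-r_2$. If both answers are $0$, then $\Lambda\supseteq[r_1,r_2]$ and the middle group is resolved. Otherwise $\Lambda$ lies strictly to the right of $r_1$ or strictly to the left of $r_2$, and an outer group is resolved.
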